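# The Price of Orgulity

Claude

*Autonomous unpublished manuscript*

*Belot has complained that Bayesian agents can be certain of converging to the truth even though they fail at typical (all but meagrely many) hypotheses. Is the certainty ever to blame for the failure? Consider problems with binary data, a compact and continuously parameterized family of chance hypotheses, and a target quantity that is continuous and nowhere locally constant. I show that if any method converges almost surely to the truth at typical hypotheses, then so does some Bayesian, whose confidence in her own success can be as close to one as we like. But it cannot always be one. In one such problem, involving independent coin tosses, every prior that is certain of success typically fails, while each lesser degree of confidence is held by a prior that typically succeeds.*

## 1. Introduction

Self-confidence is sometimes harmless for Bayesians and sometimes ruinous. The picture to be established is as follows (section 2 supplies the definitions).

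a) Suppose that the problem is to estimate, from binary data, a continuous and nowhere locally constant quantity defined on a compact space of chance hypotheses. If any method succeeds at typical hypotheses, then so does some prior. This prior can be chosen to assign its own success a probability arbitrarily close to one.

b) Suppose that the problem is to determine the bias of a coin, known to lie between 3/5 and 4/5, which on some days is secretly replaced by a fair coin. There are $t$ tosses on day $t$. Then every prior that assigns its own success probability one fails at typical hypotheses.

c) In the same problem, for each $\kappa\in[0,1)$, there is a prior that assigns its own success probability $\kappa$ and succeeds whenever the biased coin is used infinitely often, as it typically is.

The question behind these results comes from Belot (2013a). He objects to Bayesian certainty of success as a kind of arrogance, but in his examples this certainty never stands in the way of typical success. For repeated trials with countably many outcomes, typical priors typically fail, but some priors succeed everywhere (Freedman 1963, 1965). For deciding whether a sequence lies in a countable dense set, open-minded priors typically fail, but so do all open-minded methods. Typical failure of calibration likewise afflicts every deterministic forecaster (Belot 2013b).

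Later discussion has asked whether the certainty can be excused (Huttegger 2015; Cisewski et al. 2018), whether it can be avoided (Elga 2016; Nielsen and Stewart 2019), and for which inductive problems it coexists with typical failure (Zaffora Blando 2024). It seems not to have been asked whether an agent might have to give up the certainty in order to succeed.

Claim a differs from consistency theorems in the tradition of Schwartz (1965) in assuming nothing about independence, likelihood ratios, or error rates. Its closest relative known to me is due to Ryabko (2018), who shows that, for any class of processes on a finite alphabet, a Bayesian can match any predictor's expected cumulative log loss up to $O(\log n)$. That result concerns prediction on average, whereas claim a concerns almost sure convergence of the posterior. As for b, there are known problems in which natural priors do worse than simple estimators (Ritov et al. 2014). Here the failure afflicts every self-certain prior, however it is designed.

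Section 2 fixes the framework. Section 3 proves a, and section 4 proves b and c. Section 5 returns to the charge of arrogance.

## 2. Problems, Problems

Let $\mathcal C$ be the space of infinite binary sequences. Write $x|n$ for the first $n$ bits of $x$, $B_w$ for the set of sequences extending the string $w$, and $\nu(w)$ for $\nu(B_w)$. The fair coin measure is $\lambda$. Measures are Borel and countably additive unless otherwise stated. As in Belot's paper, a property is *typical* if it holds outside a meagre set, that is, outside a countable union of nowhere dense sets.

*Problems.* A *problem* consists of:

- a nonempty, separable, completely metrizable space $\Theta$ of hypotheses;
- for each $\theta\in\Theta$, a probability measure $Q_\theta$ on $\mathcal C$, with $Q_\theta(w)$ continuous in $\theta$ for every $w$;
- a continuous map $g$ from $\Theta$ to a compact metric space $(Y,d)$.

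We call $g(\theta)$ the *answer* at $\theta$. The problem is *compact* if $\Theta$ is compact. It is *fine-grained* if $g$ is constant on no nonempty open set, so that the hypotheses sharing any one answer form a nowhere dense set. Identifying the true hypothesis in a compact space without isolated points is a fine-grained problem. Answering a yes-or-no question is not.

*Success.* A *method* is a function $\varphi$ from strings to $Y$. It *succeeds at* $\theta$ if $\varphi(x|n)\to g(\theta)$ for $Q_\theta$-almost every $x$.

For a finite measure $P$ on $\Theta$, put $Q_P=\int Q_\theta\,dP(\theta)$ and
$$P(A\mid w)=\frac{\int_A Q_\theta(w)\,dP(\theta)}{Q_P(w)}.$$
A *prior* is a probability measure on $\Theta$. We say that $P$ *succeeds at* $\theta$ if, for $Q_\theta$-almost every $x$, its posteriors are defined and
$$P\big(\{\theta':d(g(\theta'),g(\theta))>\delta\}\ \big|\ x|n\big)\to0\quad\text{for every }\delta>0.$$
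Otherwise it *fails* there. When $g$ is the identity, success is the usual notion of consistency. Two measures, each bounded by a multiple of the other, succeed at the same hypotheses.

The *success set* of a method or prior is Borel. The *confidence* of a prior is the probability that it assigns to its own success set. A prior is *orgulous* if its confidence is one.

*Tools.* We will use five standard facts. For F3 and F4, see Durrett (2019, sec. 4.3).

**F1.** $Q_\theta(A)$ is continuous in $\theta$ for clopen $A$. Hence it is upper semicontinuous for closed $A$ and lower semicontinuous for open $A$.

**F2** (Ville 1939). If $Q$ is a probability measure and $\nu$ a finite measure on $\mathcal C$, then $Q\{x:\nu(x|n)>Q(x|n)\text{ for some }n\}\le\nu(\mathcal C)$. (Sum over the minimal strings $w$ with $\nu(w)>Q(w)$.)

**F3.** If in addition $\nu$ and $Q$ are mutually singular, then $\nu(x|n)/Q(x|n)\to0$ for $Q$-almost every $x$.

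**F4** (Lévy). Let events $A_t$ be adapted to a filtration $(\mathcal F_t)$. If $\sum_t\Pr(A_t\mid\mathcal F_{t-1})=\infty$ almost surely, then almost surely infinitely many $A_t$ occur.

**F5** (Hoeffding 1963). In $m$ independent tosses with chance $q$ of heads, the frequency of heads is at least $q+\xi$ with probability at most $e^{-2m\xi^2}$, for $\xi>0$. The same bound holds for its being at most $q-\xi$.

## 3. Good News for the Humble

> **Theorem 1.** In a compact, fine-grained problem, let $\varphi$ be a method whose success set $S$ is not meagre, and let $P_0$ be any prior. There are a prior $P_1$ and a hypothesis $\theta^*$ such that every mixture of $P_0$, $P_1$, and $\delta_{\theta^*}$ with three positive weights succeeds at $\theta^*$ and at all but a meagre set of the hypotheses in $S$.

Suppose that $\varphi$ typically succeeds. Putting weight $1-\varepsilon$ on $\theta^*$ gives a typically successful prior with confidence at least $1-\varepsilon$, which has full support if $P_0$ does. This is claim a. Putting weight $1-\varepsilon$ on $P_0$ instead shows that *every* prior can be made typically successful by relocating an arbitrarily small amount of credence.

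The plan is to place a little credence inside each open set, arranged so as to protect the hypotheses there against rivals with distant answers. But credence that protects one region is itself a rival to the others, and even one added atom can destroy consistency (Freedman and Diaconis 1983). So we prepare many alternative sites in each open set, protect them all simultaneously, and only then choose which to use.

The first step is a variant of the idea behind Levin's (1976) neutral measure (cf. Sandroni 2003). It turns a guarantee that each measure gives itself into a guarantee that holds at every hypothesis. The fixed-point device is Nash's (1951; cf. Peleg 1967).

**1.** *Let $(H_\alpha)$ be countably many nonempty compact subsets of $\Theta$. Let $\mathcal M$ be the space of families $\mu=(\mu_\alpha)$ of probability measures on these sets, with the product of the weak topologies. Suppose that $A^\mu_\alpha$ are finite measures on $\mathcal C$, with each $A^\mu_\alpha(w)$ continuous in $\mu$. Then there is a $\mu$ such that, for all $\alpha$ and all $\theta\in H_\alpha$,*
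$$Q_\theta\{x:A^\mu_\alpha(x|n)>Q_{\mu_\alpha}(x|n)\text{ for some }n\}\le A^\mu_\alpha(\mathcal C).\tag{1}$$

Let $Z_{\alpha,\theta}$ be the set of $\mu$ satisfying (1). If $\mu^k\to\mu$, any $x$ in the displayed event for $\mu$ lies in the corresponding event for all sufficiently late $\mu^k$. By Fatou's lemma, $Z_{\alpha,\theta}$ is closed. Since $\mathcal M$ is compact and metrizable, it suffices to show that any finitely many of these sets have a common point.

For each $\alpha$ involved, restrict $\mu_\alpha$ to the finite set of $\theta$ involved with it, and fix the remaining coordinates. This gives a finite product $\Delta$ of simplices. Choose continuous functions $h_{\alpha,\theta}\ge0$ on $\Delta$ that vanish exactly on $\Delta\cap Z_{\alpha,\theta}$. By Brouwer's theorem, the map
$$\mu_\alpha\{\theta\}\ \mapsto\ \frac{\mu_\alpha\{\theta\}+h_{\alpha,\theta}(\mu)}{1+\sum_{\theta'}h_{\alpha,\theta'}(\mu)}$$
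has a fixed point $\mu$. At that point,
$$h_{\alpha,\theta}(\mu)=\mu_\alpha\{\theta\}\sum_{\theta'}h_{\alpha,\theta'}(\mu).$$
By F2, (1) holds on average when $\theta$ is drawn from $\mu_\alpha$. So for each $\alpha$ there is a $\theta$ with $\mu_\alpha\{\theta\}>0$ and $h_{\alpha,\theta}(\mu)=0$. Hence all the $h_{\alpha,\theta'}(\mu)$ vanish, as required.

**2.** *Let $K\subseteq\mathcal C$ be closed, let $Q_\gamma(K)=0$, and let $c>0$. There are an open neighborhood $W$ of $\gamma$ and a clopen set $O$ such that, for every probability measure $\rho$ on $W$, the measure $R_\rho=c\lambda+Q_\rho(\,\cdot\cap O)$ has mass at most $2c$ and*
$$Q_\rho(x|n)\le Q_\gamma(x|n)+R_\rho(x|n)\quad\text{for all }x\in K\text{ and all }n.\tag{2}$$

The clopen sets $\bigcup_{x\in K}B_{x|N}$ decrease to $K$. Choose $N$ so that the corresponding set $O$ has $Q_\gamma(O)<c$. Let $W$ consist of the $\theta$ with $Q_\theta(O)<c$ and with $Q_\theta(w)<Q_\gamma(w)+c\lambda(w)$ for all $w$ of length at most $N$. This gives the mass bound, and it gives (2) for $n\le N$. For $n>N$, (2) holds because $B_{x|n}\subseteq O$.

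**3.** *Preparing the sites.* Being Borel and nonmeagre, $S$ differs by a meagre set from a nonempty open set $G$. Since the problem is fine-grained, every nonempty open subset of $G$ contains members of $S$ with infinitely many different answers. Let $V_1,V_2,\dots$ list a countable base of nonempty open subsets of $G$, each appearing infinitely often. Fix a metric on $\Theta$.

For closed $D\subseteq Y$, define the closed set
$$K(D,N)=\{x:\varphi(x|n)\in D\text{ for all }n\ge N\}.$$
If $\theta\in S$ and $g(\theta)\notin D$, this set has $Q_\theta$-measure zero. If $\theta\in S$ and $g(\theta)$ is interior to $D$, its measure tends to one as $N\to\infty$.

Put $\varepsilon_j=2^{-j}$, $a_1=1$, and $a_{j+1}=\varepsilon_j^2a_j/8$. Then
$$4\sum_{l>j}a_l\le\varepsilon_j^2a_j.\tag{3}$$
Choose positive integers $M_j$ recursively so that
$$1+2^{j-1}+\sum_{l<j}a_lM_l\le M_j\,\varepsilon_j^2a_j.\tag{4}$$

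A *site of stage $j$* is a pair $\alpha=(j,i)$ with $1\le i\le M_j$. Each site will receive a closed ball $D_\alpha\subseteq Y$, a closed set $K_\alpha=K(D_\alpha,N_j)$, and a compact set $H_\alpha\subseteq\Theta$. We also build increasing finite sets $\Gamma_j\subseteq S\cap G$, from whose closure $\theta^*$ will come.

At the start of stage $j$, the set $\Gamma_j$ has $2^{j-1}$ members, whose answers are distinct and lie outside all balls chosen so far. Begin with any singleton $\Gamma_1\subseteq S\cap G$. Stage $j$ has three parts.

(i) Pick $\theta_j\in S\cap V_j$. Call stage $j$ *hostile* to an earlier site $\alpha$ if $g(\theta_j)\notin D_\alpha$. Apply step 2 with $\gamma=\theta_j$, with $c=1/M_j$, and with $K$ the union of the $K_\alpha$ over these sites. Call the resulting neighborhood $W_j$ and the resulting measures $R_{j,\rho}$. Shrink $W_j$ around $\theta_j$ so that $W_j\subseteq V_j$ and $g(W_j)$ has diameter at most $\varepsilon_j$.

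(ii) Choose $M_j$ disjoint closed balls $D_{j,i}$ that miss $g(\Gamma_j)$, are centered at points of $g(W_j)$, and have positive radius and diameter at most $\varepsilon_j$. For each $i$, consider the nonempty open set $U=W_j\cap g^{-1}(\operatorname{int}D_{j,i})$. Its nonmeagre subset $S\cap U$ is covered by the increasing closed sets
$$\{\theta:Q_\theta(K(D_{j,i},N))\ge1-\varepsilon_j\},\qquad N=1,2,\dots.$$
So one of these contains a compact set $H_{j,i}\subseteq U$ with nonempty interior. Take one $N_j$ large enough for all $i$. Then
$$Q_\theta(K_{j,i})\ge1-\varepsilon_j\quad\text{for all }\theta\in H_{j,i}.\tag{5}$$
The clopen sets $E_{j,i}=\{x:\varphi(x|N_j)\in D_{j,i}\}$ are disjoint for different $i$, and $K_{j,i}\subseteq E_{j,i}$.

(iii) Let $K^j$ be the union of the $K_\alpha$ over all sites of stage at most $j$. Each $\gamma\in\Gamma_j$ has $Q_\gamma(K^j)=0$. Apply step 2 to $\gamma$ and $K^j$, with $c=2^{-j}a_{j+1}$. In the resulting neighborhood choose a *twin* $\gamma'\in S\cap G$ within distance $\varepsilon_j$ of $\gamma$. Choose it so that its answer lies outside the finitely many balls chosen so far and differs from the answers of $\Gamma_j$ and of the other twins.

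Let $\Gamma_{j+1}$ consist of $\Gamma_j$ and these twins. Let $T_j$ be the sum of the corresponding measures $R_{\delta_{\gamma'}}$. Its mass is at most $a_{j+1}$.

This completes stage $j$. Let $\Gamma$ be the closure of $\bigcup_j\Gamma_j$. For $\theta\in\Gamma$, $x\in K^j$, and all $n$,
$$Q_\theta(x|n)\le\sum_{\gamma\in\Gamma_j}Q_\gamma(x|n)+\sum_{l\ge j}T_l(x|n).\tag{6}$$
For $\theta\in\Gamma_k$ with $k\ge j$, this follows from (2) by induction on $k$, using only the terms with $l<k$, because $K^j\subseteq K^l$ for $l\ge j$. It extends to $\Gamma$ by continuity.

**4.** *Choosing among the sites.* Form $\mathcal M$ from all the $H_\alpha$. For $\mu\in\mathcal M$, define two measures on $\mathcal C$:
$$\mathrm{Old}_j=Q_{P_0}+\sum_{\gamma\in\Gamma_j}Q_\gamma+\sum_{l<j}a_l\sum_iQ_{\mu_{l,i}},$$
$$\mathrm{New}_j=\sum_{l\ge j}T_l+\sum_{l>j}a_l\Big(Q_{\theta_l}+\sum_iR_{l,\mu_{l,i}}\Big).$$
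By (4), $\mathrm{Old}_j$ has mass at most $M_j\varepsilon_j^2a_j$. Each expression in large parentheses has mass at most 3, so by (3), $\mathrm{New}_j$ has mass at most $\varepsilon_j^2a_j$. Set
$$A^\mu_{j,i}=\frac{\mathrm{Old}_j(\,\cdot\cap E_{j,i})+\mathrm{New}_j}{\varepsilon_ja_j}.$$
Its value on each $B_w$ is continuous in $\mu$, by F1 and uniform convergence of the series. Fix a $\mu$ supplied by step 1.

Since the $M_j$ sets $E_{j,i}$ are disjoint, some site $\alpha_j$ of stage $j$ satisfies $\mathrm{Old}_j(E_{\alpha_j})\le\varepsilon_j^2a_j$. For this site,
$$A^\mu_{\alpha_j}(\mathcal C)\le2\varepsilon_j.\tag{7}$$
Put $\sigma=\sum_ja_j\mu_{\alpha_j}$, and let $P_1$ be its normalization.

**5.** *There is a $\theta^*\in\Gamma$ such that $P=P_0+\sigma+\delta_{\theta^*}$ succeeds at $\theta^*$.*

Let $\nu=Q_{P_0}+Q_\sigma$. Let $U_k$ be the set of $\theta\in\Gamma$ for which some clopen $E$ satisfies $\nu(E)<2^{-k}$ and $Q_\theta(E)>1-2^{-k}$. This set is open in $\Gamma$.

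It is also dense. A nonempty open subset of $\Gamma$ contains a member of some $\Gamma_j$, and hence infinitely many of its twins $\gamma'$. The events $\{x:\varphi(x|n)\to g(\gamma')\}$ are disjoint, so one of them has $\nu$-measure less than $2^{-k}$. That event has $Q_{\gamma'}$-measure one. Approximating it by a clopen set, with respect to $\nu+Q_{\gamma'}$, shows that $\gamma'\in U_k$.

By the Baire category theorem, some $\theta^*$ lies in every $U_k$. Then $Q_{\theta^*}$ and $\nu$ are mutually singular. By F3, the posterior probability of $\{\theta^*\}$ tends to one $Q_{\theta^*}$-almost surely.

**6.** *$P$ succeeds at all but a meagre set of the hypotheses in $S$.*

Let $\theta\in H_{\alpha_j}$. By (1), (5), and (7), there is a set of $Q_\theta$-measure at least $1-3\varepsilon_j$ on which $x\in K_{\alpha_j}$ and $A^\mu_{\alpha_j}(x|n)\le Q_{\mu_{\alpha_j}}(x|n)$ for all $n$. Take such an $x$, and let $w=x|n$ with $n\ge N_j$. Then $B_w\subseteq E_{\alpha_j}$, so
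$$\mathrm{Old}_j(w)+\mathrm{New}_j(w)\le\varepsilon_ja_jQ_{\mu_{\alpha_j}}(w)\le\varepsilon_jQ_P(w).\tag{8}$$
The left side includes a positive multiple of $\lambda(w)$, so the posteriors along $x$ are defined.

Call a hypothesis *distant* if its answer is more than $2\varepsilon_j$ from $g(\theta)$. The measure $\mu_{\alpha_j}$ gives no weight to distant hypotheses. Nor does $\mu_{\alpha_l}$ if $l>j$ is not hostile to $\alpha_j$, since then $g(W_l)$ meets $D_{\alpha_j}$.

The remaining components of $P$ contribute at most the left side of (8) to $Q_P(w)$. The contributions of $P_0$ and of the stages $l<j$ appear in $\mathrm{Old}_j$. That of $\theta^*$ is bounded by (6). That of a hostile stage $l>j$ is, by (2), at most $a_l\big(Q_{\theta_l}(w)+R_{l,\mu_{\alpha_l}}(w)\big)$. No term is used twice.

So, with chance at least $1-3\varepsilon_j$, distant hypotheses have posterior probability at most $\varepsilon_j$ at all times from $N_j$ on. By the Borel–Cantelli lemma, $P$ succeeds at any $\theta$ that belongs to infinitely many $H_{\alpha_j}$. For each $k$, the set $\bigcup_{j\ge k}\operatorname{int}H_{\alpha_j}$ is open and dense in $G$. Hence all but meagrely many points of $G$, and so of $S$, belong to infinitely many $H_{\alpha_j}$.

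Each mixture mentioned in Theorem 1 lies between two positive multiples of $P$, and so has the same success set. This proves the theorem. ∎

## 4. Bad News for the Proud

Can the confidence in Theorem 1 be raised all the way to one? Consider the *two-coin problem*. A hypothesis is a pair
$$(p,z)\in\Theta=[3/5,4/5]\times\mathcal C.$$
On day $t=1,2,\dots$ there are $t$ tosses. If $z_t=1$, the day is *live*, and a coin with chance $p$ of heads is used. Otherwise a fair coin is used. All tosses are independent. The agent sees the outcomes one at a time, is not told $z$, and has to determine $g(p,z)=p$. This problem is compact and fine-grained.

Let $\Theta_\infty$ be the set of hypotheses with infinitely many live days. Its complement is meagre and dense. At each hypothesis in that complement, the chance measure has the same null sets as $\lambda$.

A simple method succeeds throughout $\Theta_\infty$. Whenever a day ends with a frequency of heads above $11/20$, adopt the nearest point of $[3/5,4/5]$ as your estimate, and otherwise leave your estimate alone. This works because, by F5 and Borel–Cantelli, the difference between a day's frequency and that day's chance tends almost surely to zero.

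> **Theorem 2.** In the two-coin problem:
>
> (i) Every orgulous prior fails at typical hypotheses. Indeed, for typical $(p,z)$, there is a neighborhood of $p$ whose posterior probability almost surely has lower limit zero.
>
> (ii) For every $\kappa\in[0,1)$, there is a prior of full support whose confidence is $\kappa$ and whose success set is exactly $\Theta_\infty$.

Fix a prior $P$. For a closed interval $I\subseteq[3/5,4/5]$, write $P_n(I)$ for the posterior probability, after $n$ tosses, that $p\in I$. Let $X_I=\{x:\liminf_nP_n(I)=0\}$.

Changing one outcome changes each likelihood by a factor of at most 4, and so each posterior by a factor of at most 16. Thus $X_I$ is a tail event, and $\lambda(X_I)$ is zero or one. Say that $P$ *abandons* $I$ if it is one.

**1.** *If $P$ succeeds somewhere outside $\Theta_\infty$, it abandons at least one of any two disjoint closed intervals.*

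Success at such a $(p,z)$ implies that the posterior concentrates at $p$ for $\lambda$-almost every $x$. One of the two intervals omits $p$.

**2.** *The same conclusion holds if $P(\Theta_\infty)=1$.*

The idea is that an agent who is sure that the biased coin will return suffers endless false alarms while the fair coin is being tossed. False alarms of this kind are familiar from Bayesian change detection (Shiryaev 1963).

Let the data be generated by $\lambda$, and let $b_t$ be the posterior probability, at the start of day $t$, that this day is live. The event that infinitely many days have frequency above $11/20$ has $Q_P$-measure one and $\lambda$-measure zero. So by F3, the positive ratio $Q_P(x|n)/\lambda(x|n)$ tends almost surely to zero. Over day $t$ this ratio is multiplied by at least $1-b_t$. Hence $\sum_tb_t=\infty$ almost surely. The sum still diverges if we keep only the days with $b_t\ge t^{-2}$.

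Condition on the history before such a day. Let $Q'$ be the agent's distribution for that day's tosses, given that it is live. It is a mixture of coins with biases in $[3/5,4/5]$. Let $L_m$ be the likelihood ratio of $Q'$ to the fair coin after $m$ of the day's tosses. Her probability that the day is live is then
$$\frac{b_tL_m}{1-b_t+b_tL_m}.$$

Put $h=\lfloor t/2\rfloor$. Say that an *alarm* occurs at the first $m\in\{0,\dots,h\}$, if any, with $b_tL_m\ge1$. At an alarm, the displayed probability is at least $1/2$. Also $L_m\le2/b_t$ there, since $L_0=1$ and one toss multiplies $L$ by at most $8/5$. Summing over the strings at which an alarm occurs gives
$$\lambda(\text{alarm})\ge\tfrac12b_t\,Q'(\text{alarm}).$$
If there is no alarm, then $L_h<t^2$. Splitting this event according to whether the first $h$ tosses have frequency below $11/20$, and using F5, gives
$$Q'(\text{no alarm})\le e^{-h/200}+t^2e^{-h/200}.$$
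So for all large $t$, the conditional chance of an alarm is at least $b_t/4$.

Now let $I,J$ be disjoint closed intervals, and let $0<\eta<1$. Choose $\delta\in(0,1/20)$ with $2\delta$ less than the distance between them. Choose $r$ with $2e^{-2r\delta^2}\le\eta/4$. For large $t$, at least $r$ tosses remain in the day after an alarm. Let $f$ be the frequency of heads in the next $r$.

At the alarm, the agent gives probability at most $\eta/4$ to the event that $f$ differs by more than $\delta$ from today's chance. She therefore gives probability at least $1/4$ to $f\ge3/5-\delta$. So there is a string $u$ of length $r$, with frequency $f\ge3/5-\delta$, conditional on which the first event has probability at most $\eta$.

Since $3/5-2\delta>1/2$, a chance within $\delta$ of this $f$ must belong to the biased coin. After seeing $u$, then, she gives probability at least $1-\eta$ to $|p-f|\le\delta$. This condition excludes either $I$ or $J$.

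The fair coin produces $u$ with chance $2^{-r}$. Thus, on each sufficiently late day with $b_t\ge t^{-2}$, there is conditional chance at least $2^{-r}b_t/4$ that
$$\min\{P_n(I),P_n(J)\}\le\eta$$
at some time during the day. By F4, this almost surely happens infinitely often. Letting $\eta$ tend to zero along a sequence gives $\lambda(X_I\cup X_J)=1$. So $I$ or $J$ is abandoned.

**3.** *A prior that abandons at least one of any two disjoint closed intervals fails at typical hypotheses, in the manner described in (i).*

Distinct biases have disjoint neighborhoods in $[3/5,4/5]$ that are closed intervals with rational endpoints. So every bias, with at most one exception, has an abandoned neighborhood of this kind.

For any abandoned $I$, the set $X_I$ is the intersection of the open sets $\bigcup_{n\ge k}\{x:P_n(I)<1/k\}$. By F1, $\{\theta:Q_\theta(X_I)=1\}$ is therefore a countable intersection of open sets. It contains the dense set $\Theta\setminus\Theta_\infty$, so it is residual. Intersect these sets over the abandoned rational intervals, and remove the nowhere dense set of hypotheses with the exceptional bias. The result is a residual set of the required kind.

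An orgulous prior either succeeds somewhere outside $\Theta_\infty$ or gives $\Theta_\infty$ probability one. So claims 1–3 prove (i).

For (ii), let $P^0$ make $p$ uniform and, independently of $p$ and of one another, make the days live with probabilities $\beta_t=2^{-\sqrt t}$. This prior has full support. Since $\sum_t\beta_t<\infty$, it gives $\Theta_\infty$ probability zero. Let $\theta^*$ be the hypothesis that $p=7/10$ and every day is live, and put
$$P^\kappa=(1-\kappa)P^0+\kappa\delta_{\theta^*}.$$

**4.** *For $0\le\kappa<1$, the prior $P^\kappa$ succeeds throughout $\Theta_\infty$.*

Let the truth be $(p_0,z)\in\Theta_\infty$. Fix $\delta>0$, and call a bias $p$ *far* if $|p-p_0|\ge\delta$. For $m$ tosses with frequency $f$, the likelihood ratio of bias $p$ to the fair coin is $e^{m\psi(p,f)}$, where
$$\psi(p,f)=f\log(2p)+(1-f)\log(2-2p).$$
For $p\in[3/5,4/5]$, we have $-1\le\psi\le\log2$. For $f\in(0,1)$, the function $\psi(\cdot,f)$ on $(0,1)$ vanishes at $1/2$ and has its unique maximum at $f$. By continuity and compactness, there are $c,\xi>0$ and a neighborhood $U$ of $p_0$ in $[3/5,4/5]$ such that:

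- if $|f-1/2|\le\xi$, then $\psi(p,f)\le-c$ for all $p\in[3/5,4/5]$;
- if $|f-p_0|\le\xi$, then $\psi(q,f)\ge c+\max\{0,\psi(p,f)\}$ for all $q\in U$ and all far $p$.

Let $m_t$ be the largest $m\le t$ for which the frequency in the first $m$ tosses of day $t$ differs from that day's chance by more than $\xi$, or zero if there is none. By F5, the $m_t$ have exponential tails, uniformly in $t$. So almost surely, with finitely many exceptions, $m_t\le\sqrt t$, and $m_t\le\sqrt k$ when $t$ is the $k$th live day. Fix data with these properties.

At a moment during day $T$, and for each $t\le T$, let $L_t(p)$ be the likelihood ratio of bias $p$ to the fair coin for the tosses seen on day $t$. The posterior density of the bias under $P^0$ is proportional to $\prod_{t\le T}F_t(p)$, where
$$F_t(p)=1-\beta_t+\beta_tL_t(p)\ge\tfrac12.$$
Apart from finitely many days, the following bounds hold for all far $p$ and all $q\in U$.

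- On a completed fair day, $L_t\le e^{-ct}$ at every bias. So $F_t(p)/F_t(q)\le(1-\beta_t)^{-1}$ and $L_t(p)/F_t(q)\le e^{-ct/2}$.
- On an unfinished fair day, $L_t\le2^{\sqrt t}$ at every bias. So $F_t(p)/F_t(q)\le4$.
- On a completed live day, $\max\{1,L_t(p)\}\le e^{-ct}L_t(q)\le e^{-ct}2^{\sqrt t}F_t(q)$. So both $F_t(p)/F_t(q)$ and $L_t(p)/F_t(q)$ are at most $e^{-ct/2}$.
- During the $k$th live day, $L_t(p)/L_t(q)\le e^{2\sqrt k}$. So $F_t(p)/F_t(q)\le e^{2\sqrt k}$.

The exceptional days contribute a bounded factor, and $\prod_t(1-\beta_t)^{-1}$ is finite. Thus, when $k$ live days have begun,
$$\prod_{t\le T}\frac{F_t(p)}{F_t(q)}\le C\,e^{2\sqrt k-ck/2},$$
with $C$ independent of $p$, $q$, and the time. Since $k\to\infty$ and $U$ has positive length, the posterior weight that the $P^0$ component gives to far biases tends to zero.

The atom matters only if $7/10$ is far. In that case, bounding the current day's factor by $2^{T+1}$, we get
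$$\prod_{t\le T}\frac{L_t(7/10)}{F_t(q)}\le C'\,2^{T+1}\prod_{t<T}e^{-ct/2}\to0,$$
uniformly for $q\in U$. So the atom's posterior weight tends to zero too.

**5.** *The success set of $P^\kappa$ is exactly $\Theta_\infty$, and its confidence is $\kappa$.*

If $P^\kappa$ succeeded anywhere else, claims 1 and 3 would make it fail typically, contrary to claim 4. Its confidence is therefore $P^\kappa(\Theta_\infty)=\kappa$. This proves (ii). ∎

*Remark 1.* Compactness cannot be dropped from Theorem 1. Restrict the two-coin problem to $\Theta_\infty$, which is completely metrizable. The problem remains fine-grained, and the simple method succeeds everywhere. By claims 2 and 3, every prior typically fails.

*Remark 2.* Nor can fine-grainedness be dropped. Modify the two-coin problem by drawing $k\ge0$ with chance $2^{-k-1}$, independently of the tosses. Let $D$ be the date of the $k$th live day, with $D=0$ if $k=0$ and $D=\infty$ if there is no such day. The data consist of $D$ zeros followed, if $D$ is finite, by a one and then the record of tosses. Add an isolated hypothesis $\dagger$, with its own isolated answer, under which the data are all zeros.

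The chance of each finite value of $D$ depends on finitely many entries of $z$, so this is a compact problem. One can succeed on $\Theta_\infty\cup\{\dagger\}$ by guessing $\dagger$ until a one appears and then using the simple method. But a prior that succeeds at $\dagger$ must give probability zero to $\Theta\setminus\Theta_\infty$, since each hypothesis there gives positive chance to endless zeros. The first bit is one with chance $1/2$ throughout $\Theta$, and after that bit the posteriors of such a prior are either undefined or governed by claims 2 and 3. So every prior fails on a nonmeagre set.

*Remark 3.* Compactness can be dropped if countable additivity is dropped with it. In any fine-grained problem in which some method typically succeeds, some finitely additive prior typically succeeds.

To see this, take an embedding $\iota$ of $\Theta$ in the Hilbert cube, and identify $\theta$ with $(\iota(\theta),g(\theta),(Q_\theta(w))_w)$. The closure $\bar\Theta$ of the image is compact and contains $\Theta$ as a dense $G_\delta$. Its coordinates define a fine-grained problem in which the method still typically succeeds. Theorem 1 supplies a typically successful prior $P$ on $\bar\Theta$.

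By density and the Hahn–Banach theorem, some finitely additive probability on $\Theta$ agrees with $P$ on the integrals of all functions continuous on $\bar\Theta$. The two give the same posterior expectations to $d(g(\cdot),g(\theta))$. Success at $\theta$ amounts to these expectations tending almost surely to zero, so the two succeed at the same points of $\Theta$.

## 5. Humility

For compact, fine-grained problems, Theorem 1 vindicates Bayesian inference by Belot's own standard. No method can succeed typically where every Bayesian fails to do so. Theorem 2 shows that the vindication sometimes depends on the agent's willingness to doubt herself. Any positive amount of doubt can be enough in the two-coin problem, but some is indispensable.

Indeed, suppose that an agent typically succeeds at that problem and has positive confidence. By claims 1 and 3 of section 4, her success set lies within $\Theta_\infty$. Now tell her that the true hypothesis is one at which she succeeds. If she conditionalizes on this good news, then by claims 2 and 3 she typically fails.

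Two responses deserve attention.

i) One might deny that meagre sets are negligible in any epistemically important sense (see Huttegger 2015; Cisewski et al. 2018). That would lessen the interest of Theorem 1. But a contrast remains that involves no notion of size. The priors $P^\kappa$ succeed at every hypothesis on which the biased coin is used infinitely often, and no orgulous prior does. At the remaining hypotheses, all the chance measures have the same null sets, so no agent can succeed there for more than one value of the bias.

ii) One might object that an agent could simply know that the biased coin will be used infinitely often, and so should not have to give credence to the contrary. But if her credences are countably additive, this knowledge makes her fail at typical hypotheses, although a simple method succeeds at all those she leaves open. If they need only be finitely additive, she can apply the construction of Remark 3 to $P^0$ and succeed at all of them.

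Elga (2016) recommends finite additivity because it permits humility, and Gong et al. (2021) reply that the proposed modest credences can be deceptive. The restricted two-coin problem adds a consideration on Elga's side. There, giving up countable additivity is the only way for a conditionalizer to be assured of almost sure convergence to the truth.
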